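\documentclass[10pt]{article}
\usepackage{amssymb}
\usepackage{amsmath}

\newcommand{\Xb}{{\mathbf{X}}}
\newcommand{\Yb}{{\mathbf{Y}}}
\newcommand{\Eb}{{\mathbf{E}}}
\newcommand{\Ccal}{\mathcal{C}}
\newcommand{\Lcal}{\mathcal{L}}
\newcommand{\Ncal}{\mathcal{N}}
\newcommand{\Gb}{G_{\mathrm{bank}}}
\newcommand{\Gr}{G_{\mathrm{relay}}}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\renewcommand{\labelenumi}{(\arabic{enumi})}

\begin{document}

\title{Superpolynomial Smoothed Complexity of Hartigan's Method with Six Clusters}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper we show that the conjectured polynomial smoothed complexity of
\textit{Hartigan's method} for $k$-means fails already for a fixed number of clusters.
For $k=6$ and Gaussian noise of inverse polynomial size, there are data sets on which,
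with high probability, the method has a run of $n^{\Omega(\log n/\log\log n)}$ moves
from a uniformly random initial partition. The exponent grows almost linearly with $k$.
Like the known upper bound, our lower bound concerns the longest run,
and not a particular pivot rule.
\end{abstract}

\section{Introduction}

The standard algorithms for $k$-means clustering are local searches.
\textit{Lloyd's method} \cite{Lloyd82} reassigns all points at once, while
\textit{Hartigan's method} \cite{Har75}, also known as the Hartigan-Wong method
\cite{HarWon79}, reassigns one point at a time.

We study the second method. It starts from a partition of $n$ points of
$\mathbb{R}^d$ into $k$ clusters. At each step it moves one point to another cluster
so that the squared error, computed with the updated centers, becomes smaller.
A \textit{pivot rule} selects among the available moves, and the method stops when
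there are none. It escapes many of the fixed points of Lloyd's method \cite{TelVat10},
particularly in high dimension \cite{SloAhaCra13}, \cite{Led26}.

Lloyd's method may need exponentially many iterations \cite{Vat11}.
However, Arthur, Manthey and R\"oglin \cite{ArtManRog11} proved that the expected number
is polynomial once the data are perturbed by Gaussian noise of standard deviation
$\sigma$, as in the smoothed analysis of \cite{SpiTen04}.
Telgarsky and Vattani \cite{TelVat10} conjectured the same for Hartigan's method.

Manthey and van Rhijn \cite{ManRhi24} gave an exponential worst-case lower bound for
Hartigan's method. As a step towards the conjecture, they also proved the smoothed upper
bound $k^{12kd}\cdot\mathrm{poly}(n,k,d,1/\sigma)$ for all pivot rules.
This is polynomial when both $k$ and $d$ are fixed. It leaves open the common situation
of a few clusters in high dimension, where one could at least hope for a bound of the form
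$(nd/\sigma)^{f(k)}$.

We show that there is no such bound. With six clusters and $\sigma=n^{-5}$, the longest
run from a random partition can have length $n^{\Omega(\log n/\log\log n)}$.
Section~\ref{sec:approach} states the problem, and Section~\ref{sec:tools} provides
two general tools. In Section~\ref{sec:gauss} we define the data, which consist of two
concentric Gaussian samples and one outlier. The long run and the main
Theorems~\ref{th:gauss} and~\ref{th:smooth} are in Section~\ref{sec:counter}.

The closest earlier lower bound is that of Michel and Scott \cite{MicSco23} for
3-FLIP in Max-Cut. Starting from a random cut, they use random subset sums \cite{Lue98}
to adjust the gains of moves very precisely, and then run a binary counter.
We borrow this plan. Their counter moves three vertices per step, and its bits do not
interact, because the graph is sparse. Neither feature is available here:
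only one point moves at a time, and all points of a cluster interact through its center.
Section~\ref{sec:counter} deals with these two obstacles.

\section{Single Point Approach} \label{sec:approach}

Let $\Ccal$ be a partition of $\Xb=\{x_1,\ldots,x_n\}\subset\mathbb{R}^d$ into $k$ clusters.
For a cluster $X$ we write $S_X$ for the sum of its points and $c_X=S_X/|X|$ for its center.
The squared error equals
\begin{equation*}
 \sum_{X\in\Ccal}\sum_{x\in X}\|x-c_X\|^2=\sum_{i=1}^n\|x_i\|^2-F(\Ccal),
 \qquad F(\Ccal):=\sum_{X\in\Ccal}\frac{\|S_X\|^2}{|X|}.
\end{equation*}
Moving a point $x$ from a cluster $X$, $|X|\ge2$, to a cluster $Y$ increases $F$ by
\begin{equation} \label{eq:gain}
 \frac{|X|}{|X|-1}\|x-c_X\|^2-\frac{|Y|}{|Y|+1}\|x-c_Y\|^2 ,
\end{equation}
see \cite{TelVat10}. The move is \textit{improving} if (\ref{eq:gain}) is positive.
Let $T(\Xb,\Ccal)$ be the largest length of a sequence of improving moves
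which starts from $\Ccal$.

In the smoothed model an adversary selects $n$ points $\Yb\subset[0,1]^d$, and $\Xb$ is
obtained by adding independent $\Ncal(0,\sigma^2I)$ vectors to them.
The \textit{smoothed complexity} is the supremum over $\Yb$ of
$\Eb\max_{\Ccal}T(\Xb,\Ccal)$. This is the quantity bounded in \cite{ManRhi24}.

We do not need to select the initial partition. Let $\Ccal_0$ be the
\textit{random partition}, in which the points receive independent uniform labels from
$\{1,\ldots,k\}$, independently of the data. Our goal is the inequality
\begin{equation} \label{eq:target}
 T(\Xb,\Ccal_0)\ge\exp\left(\frac{c\,k\log^2n}{\log(k\log n)}\right),
 \qquad 6\le k\le n^{1/5000},
\end{equation}
with an absolute constant $c>0$. Throughout, $n$ is sufficiently large, the constants
in $O(\cdot)$ are absolute, and $o(1)$ refers to $n\to\infty$, uniformly in $k$.

The proof has three steps:
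\begin{enumerate}
\item by Lemma~\ref{lem:load}, improving moves can bring the cluster sums
 extremely close to prescribed vectors;
\item by Lemma~\ref{lem:bank}, three clusters can hold $\Omega(\log^2n/\log\log n)$ bits
 of a counter (for fixed $k$), in such a way that its increments fall into only
 polynomially many types;
\item by Lemma~\ref{lem:relay}, two further clusters suffice to split the increments
 of every type into single moves, each of which is improving.
\end{enumerate}
The sixth cluster supplies the points which are needed in these steps.

\section{General Tools and Definitions} \label{sec:tools}

Fix an integer $N$ and a family of clusters, which we call \textit{working clusters}.

\medskip\noindent
\textbf{Definition}. A \textit{scheme} consists of a set of at most $N/2$ data points,
called \textit{tokens}, a working cluster for each token, called its \textit{home}, and
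a real \textit{coefficient} $q^X_y$ for each token $y$ and each working cluster $X$.
A \textit{placement} assigns every token to a working cluster.
\medskip

Put $s^X_y=-1$ if $X$ is the home of $y$, and $s^X_y=1$ otherwise.
For a set $B$ of tokens let
\begin{equation*}
 s^X(B)=\sum_{y\in B}s^X_y,\qquad q^X(B)=\sum_{y\in B}q^X_y,\qquad
 \Gamma^X(B)=\sum_{y,y'\in B,\ y\ne y'}s^X_ys^X_{y'}\langle y,y'\rangle ,
\end{equation*}
where the last sum is over ordered pairs. Given a placement, let $B_X$ consist of the
tokens with home $X$ which are outside $X$, and the tokens with another home which
are inside $X$. The \textit{value} of the placement is
\begin{equation} \label{eq:value}
 G=\sum_X\frac{q^X(B_X)+\Gamma^X(B_X)}{N+s^X(B_X)} ,
\end{equation}
where $X$ runs over the working clusters.

\begin{lemma} \label{lem:ident}
Suppose that, when all tokens are at home, every working cluster $X$ has $N$ points, and its
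sum $S_X$ satisfies
\begin{equation} \label{eq:sums}
 \|S_X\|^2=\Lambda,\qquad
 2s^X_y\langle y,S_X\rangle=q^X_y-\|y\|^2+s^X_y\frac{\Lambda}{N}
 \quad\mbox{for all tokens } y .
\end{equation}
Then moving the tokens from their homes to any placement changes $F$ by $G$.
\end{lemma}
\textit{Proof:} The new size of $X$ is $N+s^X(B_X)$. Expanding the square and using
(\ref{eq:sums}), we obtain
\begin{equation*}
 \Big\|S_X+\sum_{y\in B_X}s^X_yy\Big\|^2
 =\frac{\Lambda}{N}\left(N+s^X(B_X)\right)+q^X(B_X)+\Gamma^X(B_X).
\end{equation*}
It remains to divide by the new size and subtract $\Lambda/N$. $\blacksquare$

\subsection{Random Subset Sums}

The next lemma is proved by the usual second moment argument for number partitioning
\cite{KKLO86} and its vector version \cite{Cos09}, \cite{TurMekRig20}.
We give the proof, since we need a non-zero target and unequal variances.

\begin{lemma} \label{lem:sum}
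There is an absolute constant $C$ with the following property. Let
$\xi_1,\ldots,\xi_w\in\mathbb{R}^r$ be independent, with $\xi_\ell\sim\Ncal(0,a_\ell^2I)$ and
$1\le a_\ell\le2$. Let $\tau\in\mathbb{R}^r$, $\|\tau\|\le R\sqrt w$, $0<\delta\le1$, and
\begin{equation*}
 w\ge C\left(r\log(2w/\delta)+R^4\right).
\end{equation*}
Then, with probability at least $1-C(r/w+R^2/\sqrt w)$, there are signs
$\omega_\ell=\pm1$ such that $\|\sum_\ell\omega_\ell\xi_\ell-\tau\|\le\delta$.
\end{lemma}
\textit{Proof:} We may assume $r\ge1$. Put $v=\sum_\ell a_\ell^2\in[w,4w]$.
Each vector $Y_\omega=v^{-1/2}\sum_\ell\omega_\ell\xi_\ell$ is standard Gaussian.
Let $A$ be the cube with center $\tau/\sqrt v$ and side $\delta/\sqrt{vr}$, and let $Z$ be
the number of $\omega$ with $Y_\omega\in A$. It is enough to bound $\mathbb{P}(Z=0)$.
The points of $A$ have norm at most $R_1=R+w^{-1/2}$. Hence, for large $C$, the Gaussian
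measure $\mu$ of $A$ satisfies
\begin{equation*}
 \mu\ge\left(\delta/\sqrt{8\pi wr}\right)^re^{-R_1^2/2}\ge e^{-w/64}.
\end{equation*}

The correlation of $Y_\omega$ and $Y_{\omega'}$ is
$\rho=v^{-1}\sum_\ell a_\ell^2\omega_\ell\omega'_\ell$. For independent uniform
$\omega,\omega'$, Hoeffding's inequality gives
\begin{equation} \label{eq:hoef}
 \mathbb{P}(|\rho|>t)\le2e^{-wt^2/8}.
\end{equation}
If $|\rho|\le1/2$, then at a point $(y,y')\in A\times A$ the ratio of the joint density of
$Y_\omega,Y_{\omega'}$ to the product of their densities is
\begin{equation*}
 (1-\rho^2)^{-r/2}\exp\left(\frac{2\rho\langle y,y'\rangle-\rho^2(\|y\|^2+\|y'\|^2)}
 {2(1-\rho^2)}\right)\le e^{u},\qquad u:=r\rho^2+R_1^2|\rho| .
\end{equation*}
If $|\rho|>1/2$, we bound the probability that both vectors lie in $A$ by $\mu$. Therefore,
\begin{equation*}
 \frac{\Eb Z^2}{(\Eb Z)^2}\le\Eb e^{u}+\frac{2e^{-w/32}}{\mu}\le\Eb e^u+2e^{-w/64}.
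\end{equation*}
For large $C$ both $r/w$ and $R_1^2/\sqrt w$ are small, so (\ref{eq:hoef}) gives
$\Eb e^{2u}=O(1)$ and
\begin{equation*}
 \Eb e^u-1\le\Eb\,ue^u\le\sqrt{\Eb u^2\cdot\Eb e^{2u}}=O\left(r/w+R_1^2/\sqrt w\right).
\end{equation*}
Chebyshev's inequality completes the proof. $\blacksquare$

\section{A Gaussian Framework} \label{sec:gauss}

Let $b$ be the largest integer with $2^{4000b}\le n$. We make no attempt to optimise
the exponents, and put
\begin{equation*}
 K=2^b,\qquad M=K^{100},\qquad d=M^{10},
\end{equation*}
\begin{equation*}
 N=\left\lfloor\frac nk+\frac{n}{20k^2}\right\rfloor,\qquad
 \gamma=\sqrt d\,\log d,\qquad \delta=2^{-kb^3}.
\end{equation*}
Then $b=\Theta(\log n)$, $k\le K$ and $d^4\le n$.

\medskip\noindent
\textbf{Definition}. The \textit{two-scale sample} consists of $n$ independent points of
$\mathbb{R}^d$. Of these, $\lfloor n/2\rfloor$ are \textit{narrow}, with law $\Ncal(0,I)$.
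One is the \textit{outlier}, with law $\Ncal(n^4e_1,I)$, where $e_1$ is the first
coordinate vector. The others are \textit{wide}, with law $\Ncal(0,n^2I)$.
\medskip

With probability $1-o(1)$, in every cluster of $\Ccal_0$ the number of narrow points and the
number of wide points are both within $n^{2/3}$ of $n/(2k)$. We fix labels with this property.
Let $O$ be the cluster of the outlier, and let the other $k-1$ clusters be the working clusters.

The first $M^2$ narrow points of $O$ form the \textit{reserve}. All tokens will be taken from it.
By the standard tail bounds for Gaussian vectors, with probability $1-o(1)$,
\begin{equation} \label{eq:orth}
 \left|\,\|y\|^2-d\,\right|\le\gamma,\qquad|\langle y,y'\rangle|\le\gamma
 \qquad\mbox{for all distinct } y,y' \mbox{ in the reserve}.
\end{equation}
Since $M^2\gamma\le d/2$, this implies that, for all real $\alpha_y$,
\begin{equation} \label{eq:gram}
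 \Big\|\sum_y\alpha_yy\Big\|^2\ge\frac d2\sum_y\alpha_y^2 .
\end{equation}

\begin{lemma} \label{lem:load}
Fix a reserve which satisfies (\ref{eq:orth}), and a scheme with tokens from the reserve
and with all $|q^X_y|\le NM^7$. With probability $1-o(1)$ over the other points,
uniformly in these choices, there is a sequence of improving moves from $\Ccal_0$ which
brings all tokens home and has the following property. If only tokens are moved afterwards,
then
\begin{equation} \label{eq:load}
 |F-F_0-G|\le n\delta
\end{equation}
for every placement, where $F_0$ does not depend on the placement.
\end{lemma}
\textit{Proof:} With probability $1-o(1)$, each point is within $n^2$ of its mean.
While the outlier stays in $O$, the center of $O$ has norm at least $n^3/2$, and all other
centers have norm at most $n^2$. By (\ref{eq:gain}), moving any other point out of $O$ is
improving. So we may distribute points of $O$ among the working clusters as we wish.

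Put $\Lambda=N^2M^7$ and fix a working cluster $X$. The second condition in (\ref{eq:sums})
prescribes at most $M^2$ inner products, each at most $2NM^7$ in absolute value.
By (\ref{eq:gram}), it has a solution in the span of the tokens with squared norm at most
\begin{equation*}
 \frac2d\cdot M^2\cdot4N^2M^{14}=8N^2M^6\le\Lambda .
\end{equation*}
Adding a vector orthogonal to all tokens, we obtain a vector $S^*_X$ which satisfies both
conditions in (\ref{eq:sums}).

Move all tokens home. The number $w_X$ of points which $X$ still needs in order to reach size
$N$ lies between $n/(40k^2)$ and $n/(10k^2)$. We allocate to $X$ its own $w_X$ pairs of wide
points of $O$. This uses at most $n/(5k)$ wide points in total, so there are enough of them.
One point of each pair will be moved to $X$.

Write the $\ell$-th pair as $\eta_\ell\pm\xi_\ell$. The vectors $\eta_\ell,\xi_\ell$ are
independent, with law $\Ncal(0,n^2I/2)$. We need signs for which
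$\sum_\ell\omega_\ell\xi_\ell$ is within $\delta$ of
\begin{equation*}
 \tau=S^*_X-(\mbox{current sum of } X)-\sum_\ell\eta_\ell .
\end{equation*}
This vector is independent of the $\xi_\ell$, and $\|\tau\|\le3n^{3/2}\sqrt d$
except with probability $e^{-\Omega(d)}$. After division by $n/\sqrt2$, Lemma~\ref{lem:sum}
applies with $w=w_X$, $r=d$, $R^2=O(k^2d)$ and tolerance $\delta/n$.
The failure probability, summed over all $X$, is $O(k^4d/\sqrt n)=o(1)$.

Now every working cluster has $N$ points, and its sum is within $\delta$ of $S^*_X$.
In any placement, the sums have norm at most $2NM^4$ and the sizes are at least $N/2$.
Hence this error changes each term of $F$ by at most $10M^4\delta$, and
(\ref{eq:load}) follows from Lemma~\ref{lem:ident}. $\blacksquare$

\section{Counter Construction} \label{sec:counter}

It remains to find a scheme with a long sequence of placements of increasing value. Put
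\begin{equation*}
 g=\left\lfloor\frac k3\right\rfloor-1,\qquad
 m=b\left\lceil\frac{b}{\log_2(kb)}\right\rceil\le b^2,\qquad
 \lambda=(kb)^6,\qquad\varepsilon=\frac{2^{-gm}}{N}.
\end{equation*}
We use $3g+2\le k-1$ working clusters: two \textit{relay clusters} $P,Q$, and $g$
\textit{banks}, each made of three clusters $U,V,W$. For $k=6$ there is one bank.
Accordingly, we split the sum (\ref{eq:value}) as $G=\Gb+\Gr$.
Coefficients which are not specified below are zero.

The reserve will be exposed in stages. At each stage we use (\ref{eq:orth}) and
(\ref{eq:gram}) only for the points exposed so far, and we declare failure if
(\ref{eq:orth}) is violated for them. Thus the unexposed points remain independent
standard Gaussian vectors.

\subsection{Banks}

The counter has bits $j=0,\ldots,gm-1$, and each bank holds $m$ consecutive bits. Let
\begin{equation*}
 w_j=\lambda^{1+\lfloor(j\bmod m)/b\rfloor}\le\lambda^{m/b}\le K^6\lambda .
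\end{equation*}
Bit $j$ consists of $w_j$ \textit{main} pairs and $w_j$ \textit{auxiliary} pairs of tokens.
The two tokens of a main pair have homes $U$ and $V$ in the bank of $j$, and the two tokens of
an auxiliary pair have homes $W$ and $V$. We will decide later which token of a pair gets
which home. There are at most $4gmK^6\lambda\le K^{14}$ of these \textit{counter tokens}.

A bit is \textit{clear} if all its tokens are at home, and \textit{set} if the tokens in each
of its pairs are exchanged. We consider only placements in which every counter token is
in $Q$ or in one of the two clusters of its pair, and every other token is in $P$ or $Q$.

\begin{lemma} \label{lem:bank}
With probability $1-o(1)$, the homes of the counter tokens and their coefficients in the banks
can be selected, depending on the counter tokens only, so that
\begin{enumerate}
\item these coefficients are $O(\sqrt M\gamma)$, and $\Gb=O(\sqrt M\gamma/N)$ in all placements;
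\item if bit $j$ is clear and each bit $i>j-b$ is either clear or set, then setting bit $j$
 increases $\Gb$ by $2^j\varepsilon$, up to an error of at most $\delta$.
\end{enumerate}
\end{lemma}
\textit{Proof:} Let $D_j$ and $D'_j$ be the changes in the sums of $U$ and $W$ when bit $j$
is set. The changes in the three clusters of its bank, and the gains which we want
from them, are
\begin{equation*}
 \Delta^U_j=D_j,\quad\Delta^V_j=-D_j-D'_j,\quad\Delta^W_j=D'_j;\qquad
 \theta^U_j=2^j\varepsilon,\quad\theta^V_j=\theta^W_j=0 .
\end{equation*}
Each of $D_j,D'_j$ is a sum of $w_j$ independent $\Ncal(0,2I)$ vectors, the differences
within the pairs, with signs determined by the choice of homes.

We treat the bits in increasing order. Let the list $\Lcal_j$ contain the following vectors
from the bank of $j$:
\begin{center}
all tokens of the bits $i\le j-b$; \quad the vectors $D_i,D'_i$ with $j-b<i<j$.
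\end{center}
Its length $r$ is at most $4mw_j/\lambda+2b\le6b^2w_j/\lambda$. Its members are signed sums over
disjoint sets of tokens, so (\ref{eq:gram}) holds for them too. Hence their span contains
a vector $\tau_j$ such that $2\langle\tau_j,y\rangle=2^j\varepsilon$ for the main tokens
$y\in\Lcal_j$, and $\tau_j$ is orthogonal to all other members of $\Lcal_j$.
Since $2^j\varepsilon\le1/N$, we have $\|\tau_j\|\le1$.

Let $\Pi$ be the orthogonal projection onto this span. We apply Lemma~\ref{lem:sum} to the
projected differences divided by $\sqrt2$, with $w=w_j$ and $R=w_j^{-1/2}$.
Its condition holds because $\log(2w_j/\delta)\le2kb^3$. We obtain homes for which
\begin{equation} \label{eq:proj}
 \|\Pi D_j-\tau_j\|\le2\delta,\qquad\|\Pi D'_j+\tau_j\|\le2\delta .
\end{equation}
The failure probability, summed over all bits, is $O(gmb^2/\lambda)=o(1)$.

In the rest of the proof, $\approx$ means equality up to $O(K^{28}\sqrt d\,\delta)$, and all bits
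belong to one bank. Let $J^X_j$ be the set of tokens which enter or leave $X$ when bit $j$ is set.
These are its main tokens for $X=U$, its auxiliary tokens for $X=W$, and all its tokens for $X=V$.
We have
\begin{equation} \label{eq:zero}
 s^X(J^X_j)=0,\qquad\sum_{y\in J^X_j}s^X_yy=\Delta^X_j .
\end{equation}
For each $X\in\{U,V,W\}$, it follows from (\ref{eq:proj}) that
\begin{equation} \label{eq:far}
 2\langle\Delta^X_j,y\rangle\approx\theta^X_j\qquad\mbox{if } y\in J^X_i,\ i\le j-b .
\end{equation}
Moreover,
\begin{equation} \label{eq:near}
 \langle\Delta^X_j,\Delta^X_i\rangle\approx0\qquad\mbox{if } i\ne j .
\end{equation}
For $|i-j|<b$ this follows directly from (\ref{eq:proj}). For $|i-j|\ge b$ it follows by summing
(\ref{eq:far}) with signs over the tokens of the lower bit and using (\ref{eq:zero}).

We give one token of $J^X_j$ the coefficient which makes
\begin{equation} \label{eq:own}
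 q^X(J^X_j)+\Gamma^X(J^X_j)=N\theta^X_j .
\end{equation}
Statement (1) follows from (\ref{eq:orth}), since there are at most $K^{28}\le\sqrt M$ ordered
pairs of counter tokens and $\sum_j2^j\varepsilon\le1/N$.

Now let bit $j$ be set as in statement (2). This adds $J^X_j$ to $B_X$, and does not change the
denominator of the term of $X$ in (\ref{eq:value}). By (\ref{eq:own}), the numerator increases by
\begin{equation*}
 N\theta^X_j+2\sum_{y\in B_X}s^X_y\langle\Delta^X_j,y\rangle
 \approx\theta^X_j\left(N+s^X(B_X)\right).
\end{equation*}
Here we used (\ref{eq:far}) for the tokens of the bits $i\le j-b$. The other tokens of $B_X$ form
complete sets $J^X_i$, to which (\ref{eq:zero}) and (\ref{eq:near}) apply.
Dividing by $N+s^X(B_X)$ and summing over $X$, we obtain statement (2). $\blacksquare$

\medskip\noindent
\textbf{Remark 1} \hspace{0.02in} The third cluster of a bank is needed for (\ref{eq:far}).
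With $U$ and $V$ only, we would have $\Delta^V_j=-\Delta^U_j$. Then (\ref{eq:far}) would force
$\theta^U_j+\theta^V_j\approx0$, and setting the bit would gain nothing.
\medskip

For $0\le t<2^{gm}$, let $\pi_t$ be the placement in which the bits show the binary digits of $t$,
and all other tokens are in $P$, which will be their home. Let $t<2^{gm}-1$, and let $i$ be the
position of the lowest zero digit of $t$. To pass from $\pi_t$ to $\pi_{t+1}$, every token of the
bits $0,\ldots,i$ has to go to the other cluster of its pair. We take these tokens one by one in a
fixed order, and move each of them first into $Q$ and then to its destination.
We call these moves \textit{transfers}.

The \textit{type} of $t$ is $t^\circ=t\bmod2^{i+b}$. The increments from $t$ and from $t^\circ$
consist of the same transfers. There are at most $gm2^b\le K^3$ types, with at most $2K^{17}$
transfers in total.

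\begin{corollary} \label{cor:type}
We have $|G(\pi_t)-t\varepsilon|\le gm\delta$. After equally many transfers in the increments from
$t$ and from $t^\circ$, the values of $\Gb$ differ by $(t-t^\circ)\varepsilon$, up to an error of
at most $gm\delta$.
\end{corollary}
\textit{Proof:} For the first statement, start from $G(\pi_0)=0$ and set the bits of $t$ one at a
time. For the second, set the bits of $t-t^\circ$ one at a time. Each such bit $j$ satisfies
$j-b\ge i$, and the transfers do not touch the bits above $i$. So Lemma~\ref{lem:bank}(2) applies
in both cases. $\blacksquare$

\subsection{Relays}

An increment gains about $\varepsilon$, but during its transfers $\Gb$ may rise and fall by much more.
We cancel these changes by means of $\Gr$. By Corollary~\ref{cor:type}, it is enough to do so once
for each type, and every type can have its own tokens for this purpose.

\begin{lemma} \label{lem:relay}
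With probability $1-o(1)$, the scheme can be completed within the reserve, with all
$|q^X_y|\le NM^7$, so that the following holds. For every $t<2^{gm}-1$ there is a sequence of
$L\le M^2$ single moves from $\pi_t$ to $\pi_{t+1}$ such that, after $\ell$ of them,
\begin{equation} \label{eq:line}
 \left|G-\left(t+\frac{\ell}{L}\right)\varepsilon\right|\le(gm+1)\delta,\qquad 0\le\ell\le L .
\end{equation}
\end{lemma}
\textit{Proof:} Fix the counter tokens and the choices of Lemma~\ref{lem:bank}.
Consider a type $t^\circ$ with $h$ transfers. We introduce tokens $u_1,\ldots,u_h$, called
\textit{junctions}, and for each $\nu<h$ a \textit{chain}
\begin{equation*}
 y_0=u_\nu,\ y_1,\ \ldots,\ y_{2M-1},\ y_{2M}=u_{\nu+1}
\end{equation*}
with new interior tokens. All these \textit{relay tokens} have home $P$. Each token of odd index in a
chain will be selected from its own two candidates, and the other candidate will not be used.
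All types together need at most $6MK^{17}$ points, so the reserve is large enough.

The moves are as follows. First $u_1$ enters $Q$. Transfer number $\nu$ is made while $u_\nu$ is
the only relay token in $Q$. If $\nu<h$, we then follow the chain: $y_1$ enters $Q$, $y_0$ returns
to $P$, $y_2$ enters, $y_1$ returns, and so on, until $u_{\nu+1}$ is the only relay token in $Q$.
After the last transfer, $u_h$ returns to $P$. The number of moves is $L=2+h+4M(h-1)\le M^2$.

Starting from $\pi_{t^\circ}$, we require that after $\ell$ moves, $0<\ell<L$,
\begin{equation} \label{eq:want}
 \Gr=\left(t^\circ+\frac{\ell}{L}\right)\varepsilon-\Gb
\end{equation}
up to an error of at most $\delta$. By Corollary~\ref{cor:type}, the same moves then satisfy
(\ref{eq:line}) for all $t$ of this type. The right side of (\ref{eq:want}) does not depend on the
relay tokens, and it is $O(\sqrt M\gamma/N)$.

Let us compute the left side. Let $Z$ be the set of counter tokens in $Q$, so $|Z|\le1$.
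For a relay token $y$ and $i=1,2$, put
\begin{equation*}
 A_i(y,Z)=\frac{q^P_y}{N-i}+\frac{q^Q_y+2\sum_{z\in Z}\langle y,z\rangle}{N+i+|Z|},\qquad
 \kappa=\frac{2}{N-2}+\frac{2}{N+2+|Z|}.
\end{equation*}
If $Q$ contains one relay token $y$, or two relay tokens $y,y'$, then (\ref{eq:value}) gives,
respectively,
\begin{equation*}
 \Gr=A_1(y,Z),\qquad\Gr=A_2(y,Z)+A_2(y',Z)+\kappa\langle y,y'\rangle .
\end{equation*}
In the variables $\alpha=q^P_y+q^Q_y$ and $\beta=q^P_y/N$,
\begin{equation*}
 NA_i(y,Z)=\left(1+O(1/N)\right)\alpha+\left(2i+|Z|+O(1/N)\right)\beta+O(\gamma),
\end{equation*}
where the $O(\cdot)$ terms do not depend on $\alpha,\beta$. This has the following consequence.
\begin{itemize}
\item[$(*)$] Let $E\ge\gamma$. By the choice of $q^P_y$ and $q^Q_y$, any two of the quantities
 $A_i(y,Z)$ with different $2i+|Z|$ can be given arbitrary values of size $O(E/N)$.
 Then $\alpha,\beta=O(E)$. So both coefficients are $O(NE)$, and every $A_i(y,Z)$ is $O(E/N)$.
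\end{itemize}

A junction is the only relay token in $Q$ at two moments, just before and just after its transfer.
The values of $|Z|$ at these moments differ. We use $(*)$ with $E=\sqrt M\gamma$ to satisfy
(\ref{eq:want}) exactly at both moments. This fixes the coefficients of all junctions.

Now consider one chain. The set $Z$ and the value $\Gb$ are constant along it.
An interior token $y_a$ is the only relay token in $Q$ at one moment, and we satisfy (\ref{eq:want})
there by prescribing $A_1(y_a,Z)$. By $(*)$, the numbers $f_a=A_2(y_a,Z)$, $0<a<2M$, are still free,
while $f_0$ and $f_{2M}$ are fixed and are $O(\sqrt M\gamma/N)$.
The remaining requirements have the form
\begin{equation} \label{eq:chain}
 f_{a-1}+f_a+\kappa\langle y_{a-1},y_a\rangle=v_a,\qquad a=1,\ldots,2M,
\end{equation}
where $v_a$ is the corresponding right side of (\ref{eq:want}), so that $v_{a+1}-v_a=2\varepsilon/L$.
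We solve the first $2M-1$ equations successively for $f_1,\ldots,f_{2M-1}$. Taking the alternating sum
of (\ref{eq:chain}), we find that the error in the last equation is
\begin{equation} \label{eq:resid}
 \kappa\,\Big|\sum_{a=1}^M\langle y_{2a-1},\,y_{2a-2}-y_{2a}\rangle-\tau_0\Big|,\qquad
 \tau_0=\frac{f_{2M}-f_0-2M\varepsilon/L}{\kappa}=O(\sqrt M\gamma).
\end{equation}

Expose the junctions and all tokens of even index. This fixes $\tau_0$.
Write the candidates for $y_{2a-1}$ as $\eta_a\pm\zeta_a$, where $\eta_a,\zeta_a$ are independent
with law $\Ncal(0,I/2)$. The numbers $\xi_a=\langle\zeta_a,y_{2a-2}-y_{2a}\rangle$ are independent
centered Gaussians with variances in $[d/2,2d]$. We need signs for which $\sum_a\omega_a\xi_a$ is
close to
\begin{equation*}
 \tau=\tau_0-\sum_{a=1}^M\langle\eta_a,\,y_{2a-2}-y_{2a}\rangle .
\end{equation*}
This number is independent of the $\xi_a$, and it is $O(\sqrt M\gamma)$ except with probability
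$e^{-\Omega(\log^2d)}$. After division by $\sqrt{d/2}$, Lemma~\ref{lem:sum} applies with $w=M$, $r=1$
and $R=O(\log d)$. It gives a selection for which (\ref{eq:resid}) is at most
$\kappa\sqrt d\,\delta\le\delta$. The failure probability, summed over all chains of all types,
is $O(K^{17}\log^2d/\sqrt M)=o(1)$.

Finally, (\ref{eq:orth}) and (\ref{eq:chain}) give $f_a=O(M^{3/2}\gamma/N)$. By $(*)$, all coefficients
of relay tokens are $O(NM^{3/2}\gamma)$. This is less than $NM^7$, since $\gamma=M^5\log d$.
$\blacksquare$

\begin{thm} \label{th:gauss}
Let $6\le k\le n^{1/5000}$, let $\Xb$ be the two-scale sample, and let $\Ccal_0$ be the random partition.
Then (\ref{eq:target}) holds with probability $1-o(1)$.
\end{thm}
\textit{Proof:} Lemmas~\ref{lem:bank} and~\ref{lem:relay} provide a scheme which depends on the reserve
only. By Lemma~\ref{lem:load}, improving moves lead from $\Ccal_0$ to the placement $\pi_0$.
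We then perform all $2^{gm}-1$ increments. By (\ref{eq:load}) and (\ref{eq:line}), each move increases
$F$ by at least
\begin{equation*}
 \frac{\varepsilon}{M^2}-2(n+gm+1)\delta\ \ge\ \frac{2^{-kb^2}}{n^2}-4n\,2^{-kb^3}\ >\ 0 .
\end{equation*}
It remains to note that $g\ge k/8$, $m\ge b^2/\log_2(kb)$ and $b=\Theta(\log n)$. $\blacksquare$

\begin{thm} \label{th:smooth}
Let $6\le k\le n^{1/5000}$ and $0<\sigma\le n^{-5}$. There are $d\le n^{1/4}$ and $n$ points
$\Yb\subset[0,1]^d$ whose Gaussian perturbation $\Xb$ with standard deviation $\sigma$ satisfies
(\ref{eq:target}) with probability $1-o(1)$. In particular, for every fixed $k\ge6$, the smoothed
complexity of Hartigan's method is not bounded by any polynomial in $n$, $d$ and $1/\sigma$.
\end{thm}
\textit{Proof:} Multiply the two-scale sample by $n^{-5}$ and translate it by $(1/2,\ldots,1/2)$.
This does not affect which moves are improving. Every point is now a spherical Gaussian with standard
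deviation at least $\sigma$. Hence the sample has the law of a random set $\Yb$ perturbed by independent
$\Ncal(0,\sigma^2I)$ noise, and $\Yb\subset[0,1]^d$ with probability $1-o(1)$.
By Theorem~\ref{th:gauss} and averaging, some fixed $\Yb\subset[0,1]^d$ has the required property.
For the last statement take $\sigma=n^{-5}$. $\blacksquare$

\section{Concluding Remarks}

Lloyd's method has polynomial smoothed complexity for all $k$ and $d$ \cite{ArtManRog11}, whereas
Hartigan's method does not have it even for six clusters. In particular, the factor $k^{12kd}$ of
\cite{ManRhi24} cannot be replaced by any function of $k$ alone. On the other hand, their bound shows that
a growing dimension is necessary for our result when $k$ is fixed.
At the other end of our range, $k=\lfloor n^{1/5000}\rfloor$, the lower bound (\ref{eq:target}) becomes
$n^{\Omega(k)}$, which is exponential in a power of $n$.

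The result has two limits. First, like the lower bound of \cite{ManRhi24} and the smoothed lower bound
of \cite{MicSco23}, it exhibits a long run whose moves are chosen with knowledge of the data.
It does not show that the greedy rule or the usual cyclic scan is slow on these data. It shows that a
polynomial smoothed bound for such a rule would have to use more than the fact that each move is improving.
Second, the construction says nothing about $k\le5$, and we have no matching upper bound for fixed $k\ge6$.

\end{document}
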